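# Infinite Menus for a Multiple-Good Monopolist with Uniform Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a monopolist selling independent, uniformly distributed items to one additive buyer can always maximize revenue with a finite menu. This is known for two items on arbitrary intervals, and for any number of items on $[0,1]$. We show that it fails in general. For three items on $[0,1]$, $[c,c+1]$ and $[0,1]$, no finite menu is optimal when $c>0$ is sufficiently small. For $n$ i.i.d. items on $[c,c+1]$, we construct an optimal mechanism for all $c\ge (n-1)!/(n(3-\eta)^{n-1})$, where $\eta>0$ is small and fixed and $n$ is sufficiently large. Within this range, optimal menus pass from finite to uncountable as $c$ falls below
$$(e^{-e}+o(1))\,\frac{(n-1)!}{n\,2^{n-1}}.$$
For $c\le (n-1)!/(n2^{n-1})$ in the same range, no optimal mechanism is the mechanism of an exclusion set.

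## 1 Introduction

We study a seller of $n$ goods who faces one additive buyer with independent uniform values. Daskalakis, Deckelbaum and Tzamos [DDT17] proved that for $n$ i.i.d. items on $[c,c+1]$, grand bundling is optimal if $c$ is large relative to $n$, and is not optimal if $n$ is large relative to $c$. They did not determine what replaces it.

The solved cases suggest a finite menu. Four options suffice for two items on arbitrary intervals [Pa11b, WT14, TSN19]. For any number of items on $[0,1]$, it is optimal to post a price for each bundle size [MV06, GK18, BC26]. The infinite menus in [DDT13, DDT17] use Beta distributions, whose non-constant densities bend the boundary of the set of excluded types. We ask whether this can happen when the density is constant, and show that it can.

**Three Items.** Our first result (Theorem 1) starts from three items on $[0,1]$ and shifts one interval upwards. After every sufficiently small positive shift, no finite menu is optimal. The two-item results show that three is the least number of items for which this is possible. The proof shows that finiteness would force a certain region of types to have at most four corners. As the shift vanishes, the same region must converge to a pentagon.

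**Identically Distributed Items.** Our second result (Theorem 2) concerns the cube $[c,c+1]^n$. Put
$$c_n(\theta)=\frac{(n-1)!}{n\,\theta^{n-1}} .$$
The argument of [DDT17] excludes grand bundling below approximately $c_n(1)$. For fixed small $\eta>0$ and large $n$, we construct an optimal mechanism for every $c\ge c_n(3-\eta)$. Besides the grand bundle, it offers only lotteries that deliver one or two items surely and each other item with a common probability.

In this range, $\binom n2+n+2$ options suffice above $(e^{-e}+o(1))c_n(2)$, and uncountably many are necessary below it. The result concerns exact optimality. The lotteries in the continuum differ by amounts that are exponentially small in $n$.

**Exclusion Sets.** In the *mechanism of an exclusion set*, the buyer's utility is his $\ell_1$ distance from the set of excluded types. It is remarked in [DDT17, Section 7.1] that the known optimal mechanisms for independent items have this form. Theorem 2 shows that, for large $n$ and $c_n(3-\eta)\le c\le c_n(2)$, no optimal mechanism for i.i.d. uniform items does.

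**Related Work.** The closest results are the two-item classification of Thirumulanathan, Sundaresan and Narahari [TSN19], and the proof by Basford and Condorelli [BC26] that the Straight-Jacket Auction of [GK18] is optimal on $[0,1]^n$. Thirumulanathan [Th26] extends some conditions for deterministic optimality to three items. Lahr, Niemeyer and Pycia [LNP26] force arbitrarily large menus by perturbing a density, including the uniform one. Our densities are exactly uniform. For discrete i.i.d. values, Hart and Reny [HR15] give optimal lotteries that deliver no item surely, and these do not arise from exclusion sets either.

We use the framework of [DDT17] throughout, along with an observation of Pavlov [Pa11a]. Our convex fitting in Section 4 is a form of ironing, or sweeping [RC98]. The inequality in Lemma 2 has the form of Donaldson's stability condition for polygons [Do02]. Testing it to second order near an unweighted edge is an idea found in Sektnan's study of quadrilaterals [Se16]. We need arbitrary polygons and non-constant edge weights, and give a direct proof.

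## 2 Revenue Maximization with Uniform Values

The value for item $i$ is $c_i+x_i$, where $c_i\ge0$ and $x$ is uniform on $X=[0,1]^n$. We write $|x|=\sum_i x_i$. An *option* is an allocation $q\in[0,1]^n$ with a price, and the *menu* is the set of options chosen by some type.

Incentive compatible, individually rational mechanisms correspond to utility functions $u\ge0$ that are convex, non-decreasing and 1-Lipschitz in $\ell_1$. The allocation is $\nabla u$ wherever this exists [Ro87]. An optimal mechanism has $u(0)=0$. We call $u$ *feasible* if it has all these properties.

Let $V$ be Lebesgue measure on $X$. Let $T_i$ and $B_i$ be Lebesgue measure on the faces $x_i=1$ and $x_i=0$, and put $T=\sum T_i$ and $B=\sum B_i$. By [DDT17, Section 2], a feasible $u$ earns $\int u\,d\mu$, where
$$\mu=\delta_0+\sum_i(1+c_i)T_i-\sum_i c_iB_i-(n+1)V,\qquad \mu(X)=0. \tag{1}$$

If the menu is finite, then $X$ splits into full-dimensional polytopes, called *cells*, one for each value $q$ of $\nabla u$. A cell is closed under increasing $x_i$ if $q_i=1$, and under decreasing $x_i$ if $q_i=0$. A continuous convex function is *admissible* for the cell if it is non-decreasing in each $x_i$ with $q_i=0$ and non-increasing in each $x_i$ with $q_i=1$.

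**Optimal Menu Theorem** ([DDT17, Theorem 3], necessity). *If a mechanism with a finite menu is optimal, then $\int_R w\,d\mu\le0$ for every cell $R$ and every $w$ admissible for $R$.*

**Lemma 1** ([Pa11a]). *If $u$ is optimal, then $\max_i\partial_iu=1$ at every interior point where $u$ is positive and differentiable.*

*Proof.* The function $\max\{0,\max_i[u(1,x_{-i})-1+x_i]\}$ is feasible and at most $u$. It equals $u$ at the origin and on the upper faces. By (1), it earns strictly more than $u$ unless it equals $u$ everywhere. ∎

## 3 Three Uniform Items

**Theorem 1.** *There is $c_0>0$ such that, for $0<c<c_0$, no mechanism with a finite menu is optimal for three independent items uniform on $[0,1]$, $[c,c+1]$ and $[0,1]$.*

We call the coordinates $(x,y,z)$, with $y$ the shifted item. The main tool is the following lemma, proved in Appendix A.

**Lemma 2.** *Let $c>0$, let $P\subseteq[0,1]^2$ be a convex polygon with nonempty interior, and let $F=P\cap\{y=0\}$. Let $v$ be affine and positive on $P$, with gradient $(q_x,q_y)\in[0,1)^2$. Assume that $P$ is closed under decreasing any coordinate in which $v$ has slope zero. Suppose that*
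$$\Lambda(w):=c\int_F vw\,dx-\int_P(1-4v)\,w\,dx\,dy\ \ge\ 0$$
*for all $w$ admissible for $(q_x,q_y)$. Then $P$ has at most four vertices and contains a neighborhood of $(0,0)$ in $[0,1]^2$.*

*Proof of Theorem 1.* Suppose that finite menus are optimal along a sequence $c\downarrow0$, with utilities $u_c$. Averaging preserves optimality and finiteness, so we may assume that $u_c$ is symmetric in $x$ and $z$. Along a subsequence, $u_c$ converges uniformly to a function $u_0$ that is optimal for $c=0$.

**Step (i): the limit.** For $c=0$, it is optimal to sell any $j$ items at price $p_j$, where $p_1=3/4$, $p_2\approx1.146$ and $p_3\approx1.226$ [MV06, GK18]. Let $u^*$ be the resulting utility and $Z$ its zero set. Then $u^*(x,y,1)\ge 1/4$, with equality exactly on the pentagon
$$\Pi=\{0\le x,y\le p_2-p_1,\ \ x+y\le p_3-p_1\}\subset[0,0.4]^2 .$$

The same holds for $u_0$. This follows from uniqueness in [BC26], but we give a short argument. By Lemma 1, $(u_0+u^*)/2$ vanishes on the interior of the zero set of either summand. Thus $u_0$ also has zero set $Z$.

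Each nonempty bundle $J$ defines a facet of $Z$. At a relative interior point of this facet, take a limit of gradients of $u_0$ from outside $Z$. It is a subgradient, is normal to the facet, and has largest coordinate $1$. So it is the indicator vector of $J$, and hence $u_0\ge u^*$. Finally, $u_0(x,y,1)\le1/4$ on $\Pi$, since $(x,y,3/4)\in Z$ there.

**Step (ii): the cells of $u_c$.** A cell with $q_i<1$ carries no $T_i$-mass. To see this, use the admissible function $(x_i-1+\epsilon)_+/\epsilon$ and let $\epsilon\to0$.

Now consider a cell with $q_y=1$ and $q_x,q_z<1$. For small $c$ it misses the origin, since $u_c(0,1,0)$ has limit at most $1/4$. It has the form $\{(x,z)\in Q,\ y\ge1-H(x,z)\}$, where $H\le1$ is concave and piecewise affine. Extend $H$ as the minimum of its pieces.

The function $w=1+c-4H$ is admissible, because $H$ is non-increasing in any coordinate with allocation zero. Projecting the restriction of $\mu$ to the cell onto $Q$ gives the density $w-c\,\mathbb 1_{H=1}$. Since $w<0$ where $H=1$, the Optimal Menu Theorem gives $\int_Qw^2\le0$. Thus $H\equiv(1+c)/4$, and the cell lies in $\{y>1/2\}$.

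By symmetry and convexity, $q_z\ge q_x$ wherever $z>x$. Together with Lemma 1 and the previous paragraph, this shows that every nonzero gradient of $u_c$ in the box $\{x,y<1/2<z\}$ has $q_z=1$. Writing $v_c(x,y)=u_c(x,y,1)$, we have on this box
$$u_c=(v_c-1+z)_+ . \tag{2}$$

**Step (iii): the contradiction.** Fix an interior point $\xi$ of $\Pi$. Choose a cell $R$ whose trace $P_c$ on the face $z=1$ is a two-dimensional polygon containing $\xi$. It has $q_z=1$. Since $v_c\to1/4$ near $\xi$, its slopes $q_x,q_y$ tend to zero. Thus $v_c\to1/4$ uniformly on $P_c$, and all limit points of $P_c$ lie in $\Pi$.

For small $c$, (2) therefore gives $R=\{(x,y)\in P_c,\ z\ge1-v_c\}$. For functions $w(x,y)$ we get $\int_Rw\,d\mu=-\Lambda(w)$, so Lemma 2 applies to $P_c$.

Only one trace can contain a neighborhood of $(0,0)$. The same polygon $P_c$ thus eventually contains any given interior point of $\Pi$, and so $P_c\to\Pi$. But convex polygons with at most four vertices cannot converge to a pentagon. ∎

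## 4 Constructing the Mechanism for Identically Distributed Items

**Theorem 2.** *For every $\eta\in(0,1/20)$ there is $n_0$ such that the following hold for $n\ge n_0$ i.i.d. items uniform on $[c,c+1]$, whenever $c\ge c_n(3-\eta)$.*

1. *There is an optimal mechanism in which every option, other than the empty one and the grand bundle, delivers one or two items surely and each other item with a common probability $O(n^{-2})$.*
2. *If $c\ge(e^{-e}+\eta)\,c_n(2)$, this mechanism can be chosen to have at most $\binom n2+n+2$ options.*
3. *If $c\le(e^{-e}-\eta)\,c_n(2)$, every optimal mechanism has an uncountable menu.*
4. *If $c\le c_n(2)$, no optimal mechanism is the mechanism of an exclusion set.*

In particular, the supremum of the $c$ for which no finite menu is optimal is $(e^{-e}+o(1))c_n(2)$.

From now on, $c=c_n(\theta)$ with $0<\theta\le3-\eta$, and $n$ is large. All asymptotic estimates are uniform in $\theta$. A quantity is *negligible* if it is $O(\gamma^n)$ for some $\gamma=\gamma(\eta)<1/2$. We put $S=2-\eta/2$.

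### 4.1 The Transformed Measure Near an Upper Face

By symmetry, it suffices to consider types $x=(x_1,y)$ whose largest coordinate is $x_1$. Write
$$s=|y|,\qquad z=1-\max y,\qquad t=s-1+z .$$
Thus $s$ omits the largest coordinate of $x$, and $t$ omits the largest two.

Given lengths $\ell(y)\in[0,z]$, the *segment over $y$* is $\{(x_1,y):1-\ell(y)\le x_1\le1\}$. Projecting the part of $\mu$ carried by these segments onto the face $x_1=1$ gives
$$\nu=\big(1+c-(n+1)\ell\big)\,dy-c\,\ell\sum_{i\ge2}dy\big|_{\{y_i=0\}} .$$
When we slice $\nu$ by a parameter, we normalize so that the masses of the slices integrate to the total mass.

Let $\sigma_k(s)=s_+^{k-1}/(k-1)!$. For $j=1,2$, a simplex of $n-j$ coordinates with sum $s$, on which $\ell$ is constant, has mass $a_j(s)-\ell\,b_j(s)$. Here
$$a_j=(1+c)\,\sigma_{n-j},\qquad b_j=(n+1)\,\sigma_{n-j}+c\,(n-j)\,\sigma_{n-j-1}.$$
This mass vanishes when $\ell$ equals
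$$r_j(s)=\frac{(1+c)\,s}{(n+1)s+c\,(n-j)(n-j-1)} .$$
We set $r_j=0$ for negative arguments. On $[0,2]$, the function $r_j$ is concave, and its slope differs negligibly from $1/((n-j)(n-j-1))$. For $1\le\theta\le3$, Stirling's formula shows that
$$1/c\ \text{ and }\ -r_1''\ \text{ are within a factor } n^{O(1)} \text{ of }\ (\theta e/n)^n . \tag{3}$$

We also need the mass of a simplex whose corners are cut off. Let $\hat a,\hat b$ be the primitives of $a_2,b_2$ that vanish on the negative axis, and define
$$E(s,g,\zeta)=\frac{n-1}{b_1(s)}\Big[\zeta\,\hat b(s-1+\zeta)-\hat a(s-1+\zeta)+\int_\zeta^g\hat b(s-1+z)\,dz\Big].$$
Suppose that $s\le S$, that $0\le g,\zeta\le3/n$, and that either $\zeta\le g$ or $s-1+\zeta\le0$. Then the slice $\{|y|=s,\ z\ge\zeta\}$, with $\ell=\min\{g,z\}$, has mass
$$b_1(s)\,\big[r_1(s)+E(s,g,\zeta)-g\big]. \tag{4}$$
To see this, start from the full simplex with $\ell=g$. Its $n-1$ corners are disjoint, and each requires the correction
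$$\int_{-\infty}^{\zeta}(gb_2-a_2)(s-1+z)\,dz+\int_\zeta^g(g-z)\,b_2(s-1+z)\,dz .$$
Integration by parts gives (4).

For $s\le S$ and $|g|,|\zeta|=O(1/n)$, the explicit formulas show that $E$ and its partial derivatives of order at most two are bounded in absolute value by
$$n^{O(1)}(\tau/s)^{n-5},\qquad \tau=(s-1+\max\{g,\zeta\})_+ . \tag{5}$$
In particular, they are negligible, and they vanish for $s\le3/4$.

> **Interpretation of the Threshold.** The seller would like to give type $(1,y)$ the rent that makes (4) vanish, namely $r_1+E$. Incentive compatibility requires the rent to be convex in $s$. The term $r_1$ is concave, with curvature about $(\theta e/n)^n$. The correction $E$ is convex, with curvature about $(s-1)^n$. Lotteries are sold up to $s\approx\theta-1$, so the convex term wins somewhere once $\theta$ exceeds about $2+2e/n$. Finally, $c_n(2+2e/n)\sim e^{-e}c_n(2)$. The rest of the paper makes this rigorous.

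### 4.2 The Candidate Mechanism

Let $\mathcal G$ be the set of convex functions $g$ on $[0,n]$ with slopes in $[0,1/n]$ and $|g(0)|\le1/n$. For $g_1,g_2\in\mathcal G$ and $h>0$, define the feasible function
$$u(x)=\max\Big\{0,\ \ |x|-h,\ \ \max_{|J|\in\{1,2\}}\Big[g_{|J|}\Big(\sum_{i\notin J}x_i\Big)-\sum_{i\in J}(1-x_i)\Big]\Big\}. \tag{6}$$
The grand bundle costs $nc+h$. A tangent to $g_j$ with slope $\alpha$ corresponds to lotteries that deliver $j$ items surely and each other item with probability $\alpha$.

Set $g_j(s)=g_j(0)$ for $s<0$, and let $p_j(s)=s+j-g_j(s)$. These functions are increasing and concave, and
$$u=|x|-\min\{|x|,\ p_1(s),\ p_2(t),\ h\}.$$
Let $Z,R_1,R_2,W$ be the regions where the respective terms attain the minimum. Their overlaps are $|\mu|$-null.

Define $t(s)=p_2^{-1}(p_1(s))$, let $s(t)$ be its inverse, and put
$$\zeta(s)=1+t(s)-s=g_2(t(s))-g_1(s).$$
The slopes of $t(s)$ are $1+O(1/n)$. We will fit each $g_j$ to a target $f_j$ on an interval $[0,L_j]$, where
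$$L_1=\max\{0,\ p_1^{-1}(h),\ h-1\},\qquad L_2=\max\{0,\ p_2^{-1}(h),\ L_1-1\},$$
$$f_1(s)=r_1(s)+E(s,g_1(s),\zeta(s)),\qquad f_2(t)=g_1(\min\{s(t),L_1\})+2r_2(t).$$
The errors of the fit are measured by
$$M_1=b_1\,(f_1-g_1),\qquad M_2=\tfrac{n-1}2\,b_2\,\max\{\zeta(s(\cdot)),r_2\}\,(f_2-g_2).$$
We also put $M_0=1-(n+1)V(Z)-cB(Z)$. For the triple that we choose, these will be the masses of the slices of $R_1$ and $R_2$, and of $Z$.

The next lemma is proved in Appendix B.

**Lemma 3.** *Let $0<L\le2$. Let $f$ on $[0,L]$ have $f(0)=O(n^{-2})$ and slopes in $[\alpha,\beta]$, where $0<\alpha\le\beta=O(n^{-2})$. Let $g\in\mathcal G$, and let $M$ be continuous with the same sign as $f-g$ on $(0,L]$. Suppose that $\int_0^LM(\tilde g-g)\le0$ for all $\tilde g\in\mathcal G$. Then:*

*(a) On $[0,L]$, the function $g$ equals $f$ somewhere and has slopes in $[\alpha,\beta]$.*

*(b) The inequality holds for all convex Lipschitz $\tilde g$, and $g\ge f$ at $0$ and at $L$.*

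*If $g$ is affine and the inequality is assumed only for affine $\tilde g\in\mathcal G$, then (a) holds, and so does (b) provided that $f$ is concave.*

**Proposition 1.** *There is a triple $(g_1,g_2,h)$ with the following properties.*

*(a) We have $|h-\theta|\le3n^{-4}$ and $M_0=0$. For $j=1,2$ and all convex Lipschitz $\tilde g$,*
$$\int_0^{L_j}M_j\,(\tilde g-g_j)\le0. \tag{7}$$

*(b) If $L_1>0$, then $p_1(L_1)=h$, $g_1(0)\ge0$ and $M_1(L_1)\le0$. On $[0,L_1]$, both $g_1-r_1$ and its slopes are negligible.*

*(c) If $L_2>0$, then $L_1>0$, $p_2(L_2)=h$ and $\zeta(L_1)\ge2r_2(L_2)$. On $[0,L_2]$, we have $g_2'=(3+o(1))n^{-2}$ and*
$$-o(n^{-2})\,t\ \le\ \zeta(s(t))-2r_2(t)\ \le\ o(n^{-2}).$$

*(d) If $\theta\le2+(2e-\eta)/n$, then $g_1$ and $g_2$ can be taken affine.*

*Proof.* We use the following theorem of Browder [Br68]. If $K$ is a compact convex subset of a Banach space and $M$ maps $K$ continuously into the dual space, then some $k\in K$ satisfies $\langle M(k),\tilde k-k\rangle\le0$ for all $\tilde k\in K$.

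Take $K=\mathcal G\times\mathcal G\times[(1-n^{-4})\theta,(1+n^{-4})\theta]$, with the uniform norm. On $K$ we have $L_1<S$. The functions $M_j\mathbb 1_{[0,L_j]}$ vary continuously in $L^1$. The number $M_0$ varies continuously because the constraints defining $Z$ bind only on sets that are null for $V$ and $B$. We obtain a triple that satisfies (7) for $\tilde g\in\mathcal G$, and satisfies $M_0(\tilde h-h)\le0$ for all allowed $\tilde h$.

**The price.** The set $Z$ lies between $\{|x|\le h,\ \max x\le1-4/n\}$ and $\{|x|\le h\}$. Hence $(n+1)V(Z)$ is negligible, and
$$cB(Z)=(h/\theta)^{n-1}\big(1-O(0.7^n)\big).$$
Thus $M_0<0$ if $h$ is the upper endpoint, and $M_0>0$ if it is the lower endpoint. Both are impossible, so $h$ is interior and $M_0=0$.

**The function $g_1$.** Let $L_1>0$. By (5), $f_1-r_1$ and its slopes are negligible, and $f_1(0)=0$. Lemma 3 gives (7) for $j=1$, and all of (b) except $p_1(L_1)=h$. That identity follows because $g_1\ge0$ implies $p_1^{-1}(h)\ge h-1$.

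**The function $g_2$.** Let $L_2>0$. Then $h\ge2-O(1/n)$, so $L_1>0$. The slopes of $f_2$ lie between $(2-o(1))n^{-2}$ and $(3+o(1))n^{-2}$, so Lemma 3 applies and gives (7) for $j=2$.

Suppose that $p_2(L_2)>h$. Then $L_2=L_1-1$ and $s(L_2)>L_1$, so $g_2(L_2)\ge f_2(L_2)\ge g_1(L_1)$. This gives $p_2(L_2)\le p_1(L_1)=h$, a contradiction.

Hence $s(L_2)=L_1$. On $[0,L_2]$ we now have $f_2'=(3+o(1))n^{-2}$ and $g_2-f_2=\zeta(s(\cdot))-2r_2$. A second application of Lemma 3 gives (c).

**Affine solutions.** For (d), apply Browder's theorem to the affine members of $\mathcal G$. By Lemma 3, the preceding arguments go through once we know that $f_1$ and $f_2$ are concave. For $f_2$ this is immediate. For $f_1$ it is immediate when $L_1\le3/4$.

Let $L_1>3/4$. Lemma 3(a) gives $g_j=O(n^{-2})$ on each nondegenerate interval $[0,L_j]$. It also gives $g_1(h-1)>0$, so $p_1(L_1)=h$ and $t(s)\le L_2$ for $s\le L_1$. Consequently, the number $\tau$ in (5) is at most $(\theta-2+O(n^{-2}))_+$. If $\theta\le2-1/n$, this gives $f_1=r_1$.

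Otherwise, note that $\zeta$ is affine where $t(s)\ge0$, and that $E$ does not depend on $\zeta$ elsewhere. So $f_1$ is continuously differentiable, and by (5),
$$|(f_1-r_1)''|\le n^{O(1)}\big((2e-\eta/2)/n\big)^n .$$
By (3), this is less than $-r_1''$. ∎

## 5 Verifying Optimality

Fix the triple of Proposition 1 and its utility $u$. Averaging over permutations preserves revenue, so it suffices to compare $u$ with a symmetric feasible $u'$. Put $w=u'-u$. We show that $w$ has non-positive $\mu$-integral over each of $Z,R_1,R_2,W$. For $Z$ this is clear, since there $w\ge0$, $w(0)=0$, and $\mu$ is non-positive away from the origin. (By (8) below, $Z$ carries no $T$-mass.)

### 5.1 Slicing the Upper Face

We have $u(x_1,y)=(v(y)-1+x_1)_+$, where $v(y)=u(1,y)$. Use segments of length $\ell=\min\{v,z,3/n\}$. Since $u$ has slope $1$ along them,
$$w(x_1,y)\ge w(1,y)=:w(y).$$
Thus the $\mu$-integral of $w$ over a family of segments is at most the corresponding $\nu$-integral.

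On $[0,S]$, put $g(s)=\min\{3/n,\ \max\{g_1(s),\,s+1-h\}\}$. If $L_2=0$, reset $\zeta$ to $0$ on $[0,L_1]$. This does not change $M_1$, since $s-1+\zeta\le0$ for $s<L_1$ both before and after. In all cases, redefine $\zeta$ beyond $L_1$ by
$$\zeta(s)=\zeta(L_1)+3(s-L_1)/n^2 .$$
Keep the notation $t(s)=s-1+\zeta(s)$, with inverse $s(t)$.

Proposition 1 gives $0\le\zeta=O(n^{-2})$ and, for a negligible $\varepsilon$,
$$g(s)\ge r_1(s)-\varepsilon s . \tag{8}$$
Whenever $t=t(s)\ge0$, it also gives
$$2r_2(t)-\frac t{2n^2}\le\zeta(s)\le g(s),\qquad\text{and}\qquad \zeta(s)\ge2r_2(t)\ \text{ if } s\ge L_1. \tag{9}$$
For the upper bound, note that $g_1(s)-\zeta(s)=(2-s+o(1))n^{-2}>0$ when $L_2>0$ and $0\le t(s)\le L_2$. Beyond $L_1$, the function $g$ has slope $1$ until it reaches $3/n$.

Define the slices
$$C_1(s)=\{|y|=s,\ z\ge\zeta(s)\},\qquad 0<s\le S,$$
$$C_2(t)=\{|y|-\max y=t,\ z\le\zeta(s(t))\},\qquad 0<t\le t(S).$$
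Up to null sets, they partition a set $Y$ with $\{|y|\le S\}\subseteq Y\subseteq\{|y|<2\}$. The segments over the slices $C_j$ with parameter below $L_j$, together with their permutations, form $R_j$. The other segments over $Y$ lie in $W$.

We have $\ell=\min\{g(s),z\}$ on $C_1(s)$, and $\ell=z$ on $C_2(t)$ by (9). So the mass of $C_1(s)$ is (4), and the mass of $C_2(t)$ is
$$(n-1)\,b_2(t)\int_0^{\zeta}(r_2(t)-z)\,dz=\tfrac{n-1}2\,b_2(t)\,\zeta\,(2r_2(t)-\zeta),\qquad\zeta=\zeta(s(t)).$$
These masses agree with $M_1$ and $M_2$ below $L_1$ and $L_2$, and we use the same names beyond. Then
$$M_j\le0\quad\text{beyond } L_j. \tag{10}$$
For $j=2$ this is (9). For $j=1$, the bracket in (4) is non-positive at $L_1$, decreases while $g<3/n$, and is negative once $g=3/n$.

The next lemma, proved in Appendix C, lets us spread mass within a slice. Its conditional expectation at $\rho=0$ is the average over the facets $\{y_i=0\}$.

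**Lemma 4.** *Let $U$ be uniform on $\{y\in[0,\lambda]^k:|y|=s\}$, where $0<s<(k-1)\lambda$. If $w$ is symmetric and convex on this set, then $\mathbb E[w(U)\mid\min U=\rho]$ is non-increasing in $\rho$.*

Let $\omega_1(s)$ be the average of $w$ over the half-size simplex
$$I(s)=\{|y|=s,\ \min y\ge s/(2n-2)\}.$$
Let $\omega_2(t)$ be its average over $\{y_2=1-t/(2n^2),\ y_3+\dots+y_n=t\}$.

**Lemma 5.** *On every slice, $\int_{C_j}w\,d\nu\le M_j\,\omega_j$.*

*Proof.* On $C_1(s)$ the function $v$ is constant, so $w$ is symmetric and convex. Split the slice into its *core* $\{z\ge g\}$ and its *layers* $\{y_i=1-z\}$ with $\zeta<z<g$. The vertices of $I(s)$ have largest coordinate below $1-3/n$, so $I(s)$ lies in the core.

Let $m_+$ be the mass of $\nu$ in the relative interior of the core, let $m_I$ be the part of it on $I(s)$, and let $-m_-$ be the mass on the facets. Then $m_I\ge2^{1-n}a_1(s)$. On the other hand,
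$$m_+-m_-\le b_1(s)\,(r_1(s)-g)+(n-1)\,g\,\hat b(s-1+g).$$
This is a negligible multiple of $a_1(s)$, by (8) and the computation behind (5). Hence $m_+-m_I-m_-\le0$.

Let $\bar w$ be the average of $w$ over the facets $\{y_i=0\}$ of the core. By Lemma 4, the averages over $I(s)$ and over the rest of the core are both at most $\bar w$. So the core contributes at most
$$m_I\,\omega_1+(m_+-m_I-m_-)\,\bar w\ \le\ (m_+-m_-)\,\omega_1 .$$

A nondegenerate layer is a simplex with sum $t=s-1+z$. Its mass $b_2(t)(r_2(t)-z)$ is strictly negative, because $z-r_2(s-1+z)$ increases in $z$ and is non-negative at $z=\zeta$. By Lemma 4, the layer contributes at most its mass times the average of $w$ over it. Each of its points has a coordinate of at least $1-3/n$, and so majorizes the vertices of $I(s)$. Therefore $w\ge\omega_1$ on the layer. Summing proves the claim for $j=1$.

For $j=2$, let $\psi(z)$ be the average of $w$ over $\{y_2=1-z,\ y_3+\dots+y_n=t\}$. It is non-decreasing on $[0,\zeta]$, since $u$ has slope $1$ in $y_2$ there. By Lemma 4, the integral over $C_2(t)$ is at most $(n-1)b_2\int_0^\zeta(r_2-z)\psi(z)\,dz$. Put $z_0=t/(2n^2)\le r_2$, so that $\psi(z_0)=\omega_2$. It remains to show that
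$$\int_0^\zeta(r_2-z)\big(\psi(z)-\psi(z_0)\big)\,dz\le0 .$$
The integrand is non-positive on $[0,z_0]$. The rest of the integral is at most $(\psi(r_2)-\psi(z_0))\int_{z_0}^\zeta(r_2-z)\,dz$. This is non-positive because $\zeta+z_0\ge2r_2$ by (9). ∎

On $[0,L_j]$ we have $\omega_j=\tilde g_j-g_j$. Here $\tilde g_j$ is, up to a linear term, an average of $u'$ along affinely parametrized lines, so it is convex and Lipschitz. Lemma 5 and (7) give
$$\int_{R_j}w\,d\mu\le n\int_0^{L_j}M_j\,\omega_j\le0 .$$

### 5.2 The Grand-Bundle Region

Taking $\tilde g=g_j\pm1$ in (7) shows that $\mu(R_j)=0$. Also $\mu(Z)=M_0=0$. Hence $\mu(W)=0$.

**Lemma 6.** *We have $\int_Ww\,d\mu\le0$.*

*Proof.* Since $\mu(W)=0$, we may replace $w$ by $\phi(x)=u'(x)-|x|-C$. Choose $C$ so that $\phi(3/n,\dots,3/n)=0$. The function $\phi$ is symmetric, convex and non-increasing on $X$. Thus $\phi\ge0$ where $|x|\le3$, and $\phi\le0$ where $\min x\ge3/n$. Note that $W\supseteq\{|x|\ge3-2\eta/3\}$. Write $\phi=\phi_+-\phi_-$.

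**The negative part.** For $a>0$, the set $D=\{\phi_->a\}$ is increasing and misses $\{|x|\le3\}$. The Efron–Stein inequality [ES81] bounds the variance of $\mathbb 1_D$ by the sum of its expected variances along coordinate lines. This gives
$$4V(D)(1-V(D))\le(T-B)(D).$$
Also $T(D)\ge nV(D)$ and $1-V(D)\ge3^n/(2\,n!)$. Since $\theta\le3-\eta$,
$$\mu(D)\ge c\,(T-B)(D)-V(D)\ge V(D)\big(2c\,3^n/n!-1\big)\ge0 .$$
Integrating over $a$ gives $\int_W\phi_-\,d\mu\ge0$.

**The positive part.** We divide the upper faces within $W$ into three portions. We bound the integral of $\phi_+$ over each portion by its integral over some of the negative mass in $W$.

(i) Consider the points $(1,y)\in W$ with $y\in Y$, and their permutations. Their segments lie in $\{\max x\ge1-3/n,\ |x|<3\}$, where $\phi\ge0$. Lemma 5 is unaffected by adding a constant to $w$. By that lemma and (10), these points and their segments together contribute at most $0$.

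(ii) The other points with $|x|<7$ have $|x|>3-\eta/2$. Multiply them by a factor uniform on $[1-4/n,\,1-3/n]$, which cannot decrease $\phi_+$. The image of $T$ has density at most $n(1-4/n)^{1-n}\le60n$, and it lies in
$$N=\{x\in[0,1-3/n]^n:\ 3-2\eta/3\le|x|\le7\}\subseteq W.$$
On a slice $|x|=a$ of $N$, the ratio of $B$-mass to volume is $(1+o(1))n^2/a\ge n^2/8$. Lemma 4 gives
$$(1+c)\,60n\int_N\phi_+\,dV\le c\int_N\phi_+\,dB .$$

(iii) On $\{|x|\ge7\}$, write $(1+c)T=T+cT$. Averaging along coordinate lines bounds the first part by $n\int_{|x|\ge6}\phi_+\,dV$. For the second, we use a simpler form of the face matching in [DDT17, Section 6.1]. The map $x\mapsto x-(\min x)(1,\dots,1)$ carries $T$ to $B$, since both measure the flux of the constant field $(1,\dots,1)$. Points with $\min x\ge3/n$ contribute nothing. The others move downwards into $\{\max x>1-3/n,\ |x|>4\}$, so their contribution is at most the $cB$-integral of $\phi_+$ over that set.

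No negative mass is used twice, so $\int_W\phi_+\,d\mu\le0$. ∎

*Proof of Theorem 2, parts 1 and 2.* We have shown that $u$ is optimal, and Proposition 1 bounds the slopes of $g_j$ on $[0,L_j]$. If $c\ge(e^{-e}+\eta)c_n(2)$, then $(\theta/2)^{n-1}\le e^{e-\eta}$, so $\theta\le2+(2e-\eta)/n$. We may then take $g_1,g_2$ affine, and (6) has at most $\binom n2+n+2$ options. ∎

## 6 Properties of All Optimal Mechanisms

### 6.1 Agreement with the Candidate

**Lemma 7.** *Every optimal utility function equals $u$ on $Z\cup R_1$. It is at least $x_i-1+g_1(|x|-x_i)$ whenever $|x|-x_i<L_1$.*

*Proof.* Let $u'$ be the average of the permuted copies of an optimal utility function. All the inequalities of Section 5 are then tight. In particular, $w=0$ on $Z$, and $w$ is constant along the segments in $R_1$.

The segments over the cores end in $Z$, so $w=0$ on them and $\omega_1=0$. The layers have strictly negative mass and $w\ge\omega_1$ on them, so $w=0$ there as well. Thus $u'=u$ on $Z\cup R_1$.

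Each copy vanishes on $Z$, and so is at most $u$ on the segments over the cores. Since the copies average to $u$ there, each equals $u$ there. By convexity, each copy dominates the tangent planes of $u$ on this set, which gives the stated lower bound. Hence each copy is at least $u$ on $R_1$, and so equals $u$ there. ∎

### 6.2 A Continuum of Lotteries

*Proof of Theorem 2, part 3.* The hypothesis implies $\theta\ge2+(2e+\eta)/n$. For $k=1,2,3$, put
$$\tau_k=(\theta e+k\eta/5)/n .$$
Then $L_1\ge h-1>1+\tau_3$, and $L_2>0$. We show that $g_1$ is strictly convex on $[1+\tau_3,L_1]$. By Lemma 7, every optimal mechanism then uses uncountably many allocations $(1,g_1'(s),\dots,g_1'(s))$.

Suppose otherwise. Then $g_1$ is affine on a maximal nondegenerate interval $[s_0,s_1]\subseteq[0,L_1]$ with $s_1>1+\tau_3$.

**Step (i): localizing (7).** Let $\Psi(a)=\int_0^{L_1}M_1(s)(s-a)_+\,ds$, so that $\Psi''=M_1$. By (7), we have $\Psi\le0$, and $M_1$ is orthogonal to affine functions and to $g_1$. Thus $\Psi$ and $\Psi'$ vanish at $0$ and $L_1$, and $\int\Psi\,dg_1'=0$. It follows that $\Psi$ vanishes on the support of $dg_1'$. So $\Psi$ and $\Psi'$ vanish at $s_0$ and $s_1$. Integrating by parts twice,
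$$\int_{s_0}^{s_1}b_1\,(f_1-g_1)\,\varphi\le0\quad\text{for every convex Lipschitz }\varphi. \tag{11}$$

**Step (ii): curvature of the target.** Let $s_*=\max\{s_0,1+\tau_1\}$. We claim that, as measures on $(s_*,s_1)$,
$$f_1''\ge n^{-O(1)}(s-1)^n . \tag{12}$$
On this interval $p_1$ is affine and $p_2^{-1}$ is convex, so $\zeta$ is convex. By (9),
$$\partial_\zeta E=(n-1)\,b_2(t)\,(\zeta-r_2(t))/b_1(s)\ge0 .$$
Hence the term containing $\zeta''$ in the chain rule is non-negative.

For the remaining terms, write
$$E=\zeta\,\beta(s,\zeta)-\alpha(s,\zeta)+\int_\zeta^g\beta(s,z)\,dz,$$
where $\alpha=(n-1)\hat a(t)/b_1(s)$ and $\beta=(n-1)\hat b(t)/b_1(s)$, with $t=s-1+z$. Up to factors that are $1+O(1/c)$ in $C^2$,
$$\beta=(n-2)(t/s)^{n-3},\qquad\alpha=t\beta/(n-2)^2 .$$
Let $\kappa=n/(s(s-1))$, which lies in $[n/2,n^2]$. For $0\le z=O(n^{-2})$, direct differentiation gives the following.

- We have $\partial_s^2\beta=(1+o(1))\kappa^2\beta$ and $\partial_s^2\alpha=(1+o(1))\kappa^2\alpha$.
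- Every derivative of order $k\le2$ of $\alpha$ or $\beta$ is $O(\kappa^k)$ times the function itself.
- The function $\beta(s,z)$ increases in $z$ and stays within a constant factor of $\beta(s,0)$.

Since $g_1=(s+o(1))n^{-2}$ and $t=s-1+o(1)$, we obtain
$$\partial_s^2E\ge(1-o(1))\,\kappa^2\beta(s,\zeta)\,n^{-2}.$$
Every other second partial derivative of $E$ is $O(\kappa\beta)$. In the chain rule it is multiplied by $g_1'$ or $\zeta'$, both of which are $O(n^{-2})$. These terms are therefore of lower order, and
$$(f_1-r_1)''\ge n^{-O(1)}\big((s-1)/s\big)^n .$$
The right side increases in $s$. At $s=1+\tau_1$ it already exceeds $-r_1''$ by an exponential factor, by (3). So $f_1$ is strictly convex on $[s_*,s_1]$. Since $s^n=O(1)$ for $s\le1+\tau_3$, this proves (12) for $s\le1+\tau_3$. That is narrower than claimed above, but beyond $1+\tau_3$ we use only strict convexity.

**Step (iii): the contradiction.** Let $\varphi=f_1-g_1$ on $[s_*,s_1]$, and continue it along its tangent on $[s_0,s_*]$. If $s_*=s_0$, then (11) gives $\varphi\equiv0$, contrary to strict convexity.

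Otherwise $s_*=1+\tau_1$. Let $\Delta=f_1-g_1-\varphi$, which vanishes on $[s_*,s_1]$. By (3) and (5), the slopes of $f_1$ up to $s_*$ vary by at most $n^{O(1)}\tau_1^n$. Hence $|\Delta|\le n^{O(1)}\tau_1^n$. Now (11) gives
$$0\ge\int_{s_0}^{s_1}b_1(\varphi+\Delta)\varphi\ge\int_{s_*}^{s_1}b_1\varphi^2-\frac14\int_{s_0}^{s_*}b_1\Delta^2 .$$
Since $b_1$ is increasing, $\int_{s_*}^{s_1}\varphi^2\le n^{O(1)}\tau_1^{2n}$.

On the other hand, $\varphi''\ge n^{-O(1)}\tau_2^n$ on $[1+\tau_2,1+\tau_3]$, an interval of length $\eta/(5n)$. This forces $\int_{s_*}^{s_1}\varphi^2\ge n^{-O(1)}\tau_2^{2n}$. The ratio $\tau_2/\tau_1$ is bounded away from $1$, so we have a contradiction. ∎

### 6.3 Exclusion Sets

*Proof of Theorem 2, part 4.* Consider the $\ell_1$ distance to a closed convex set, at a point $x$ where it is positive. If $x'$ is a nearest point of the set, any subgradient $q$ satisfies $\|x-x'\|_1\le q\cdot(x-x')$. Hence $\|q\|_\infty\ge1$.

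If $\theta\ge2$, then $L_1=h-1+g_1(L_1)>1$, so $L_2>0$. Choose $s\in(1,L_1)$ at which $g_1$ is differentiable, and choose $z$ with $\zeta(s)<z<g_1(s)$. Let $x_1=x_2=1-z$, and let the other coordinates be equal, with sum $s-1+z$. Then $x\in R_1$ and $u(x)=g_1(s)-z>0$.

Put $\alpha=g_1'(s)<1$. By Lemma 7, every optimal utility function is positive at $x$ and has both $(1,\alpha,\alpha,\dots,\alpha)$ and $(\alpha,1,\alpha,\dots,\alpha)$ as subgradients there. Their average is a subgradient with every coordinate in $[0,1)$. So the function is not an $\ell_1$ distance to an exclusion set. ∎

## 7 Conclusions

Finite menus suffice for two uniform items and for the unit cube, but not for uniform items in general. A sufficiently small shift of one of three unit intervals rules them out. For many i.i.d. items on $[c,c+1]$, they first fail at $c\sim e^{-e}c_n(2)$ as $c$ decreases.

We have not computed the constants $c_0$ and $n_0$. Theorem 1 does not decide whether a countable menu can be optimal, and we do not know whether three identically distributed uniform items can require an infinite menu. Theorem 2 does not cover $0<c<c_n(3-\eta)$, where we expect lotteries with three or more sure items to appear. In particular, it remains open whether finite menus are suboptimal for every fixed $c>0$ and all sufficiently large $n$.

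## Appendix A: The Shape of a Cell – Proof of Lemma 2

Put $A=1-4v$. If both $w$ and $-w$ are admissible, then $\Lambda(w)=0$.

**Preliminary observations.** Suppose that $q_y=0$. Then $P=\{x\in F,\ 0\le y\le k(x)\}$, where $k$ is concave and piecewise affine, and is non-increasing if $q_x=0$. The function $w=2y-k(x)$ is admissible, and $\int_PAw=0$. Thus $\Lambda(w)=-c\int_Fvk<0$, a contradiction. So $q_y>0$.

If $F$ had length zero, then $0=\Lambda(A)=-\int_PA^2$, which is impossible. So $F$ is an edge. Call the two adjacent edges the left and right *sides*, and let $H_l,H_r$ be the heights of their upper ends.

Suppose that an admissible linear function $l$ is maximized over $P$ only at a vertex $\xi$ with $y>0$. Testing with $(l-l(\xi)+\epsilon)_+$ gives $A(\xi)\le0$. This always applies to the upper end of the right side. If $q_x>0$, it applies to every vertex off $F$.

**Case 1: $q_x=0$ or $H_l\le H_r$.** Let $D$ be the right side if $q_x=0$, and the left side otherwise. Its height is $H=\min\{H_l,H_r\}$. Let $\phi(y)$ be the horizontal distance between the lines containing the two sides. Let $d$ be the horizontal distance from the line containing $D$, signed to be non-negative on $P$. Both functions are affine.

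The function $(\epsilon\phi-d)_+$ is admissible, and its $\Lambda$-value is $\epsilon^2Q/2+O(\epsilon^3)$, where
$$Q=c\,v_D(0)\,\phi(0)^2-\int_0^HA_D(y)\,\phi(y)^2\,dy .$$
The subscript $D$ denotes values along $D$. Hence $Q\ge0$.

We now evaluate $\Lambda(\phi)=0$ in two parts. Below height $H$, we have $v\ge v_D$ and $A\le A_D$ on each horizontal segment. So this part, including $F$, contributes at least $Q$, and strictly more if $q_x>0$.

Above height $H$, we have $A\le0$. If $q_x=0$, this holds because $A$ decreases in $y$. If $q_x>0$, each vertex of the upper part is either a vertex of $P$ or lies horizontally to the right of the upper end of $D$. Since $A$ is not constant, the upper part contributes a positive amount unless it is empty.

Therefore $q_x=0$ and the upper part is empty. So $P$ is a triangle or a trapezoid, with edges along both axes meeting at the origin. This is the conclusion of the lemma.

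**Case 2: $q_x>0$ and $H_l>H_r$.** We derive a contradiction. The line through the upper ends of the sides meets $y=0$ to the right of $F$. Let $\xi$ now denote horizontal distance to the left of this line, and use $(\xi,y)$ as coordinates. This preserves areas and lengths along $F$.

The right side joins $(a_0,0)$ to $(0,H_r)$, and the left side joins $(a_1,0)$ to $(0,H_l)$, where $0<a_0<a_1$. Let $P_0$ be the quadrilateral that they span, and define $\Lambda_0$ like $\Lambda$, with $P_0$ in place of $P$. We have $A\le0$ on $P\setminus P_0$.

Choose $p,r>0$ so that $b(a)=p-r/a$ satisfies $b(a_0)=H_r$ and $b(a_1)=H_l$. Put
$$l_a=a^2b\,\Big(1-\frac\xi a-\frac yb\Big)=(pa-r)(a-\xi)-a^2y,$$
$$G(a)=\Lambda_0\big((l_a)_+\big),\qquad J(a)=\Lambda_0(l_a).$$
The function $J$ is quadratic.

Let $\triangle_a$ be the triangle with vertices $(0,0)$, $(a,0)$ and $(0,b(a))$. For $a\in[a_0,a_1]$, the integrals in $G(a)$ run over $\triangle_a\setminus\triangle_{a_0}$ and its base. The terms from $\triangle_{a_0}$ are quadratic in $a$. Write $v(\xi,0)=v_0-q_x\xi$ and $A=A_0+4q_x\xi+A_1y$. The terms from $\triangle_a$ are
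$$a^2b\,\Big[c\Big(\frac{v_0a}2-\frac{q_xa^2}6\Big)-\frac{ab}{24}\big(4A_0+4q_xa+A_1b\big)\Big].$$
Since $ab=pa-r$, the function $G$ is a quartic on $[a_0,a_1]$, with leading coefficient
$$K=-q_x\,p\,(c+p)/6<0 .$$

For $a=a_0+\epsilon$, the function $(l_a)_+$ is $O(\epsilon)$ on $P$, and its support has area $O(\epsilon)$. The part of its support outside $P_0$ has area $O(\epsilon^2)$. Since its $\Lambda$-value is non-negative,
$$G(a_0)=G'(a_0)=0,\qquad G''(a_0)\ge0 .$$
The same argument for $(-l_a)_+$ near $a_1$ gives $(G-J)'(a_1)=0$ and $(G-J)''(a_1)\ge0$.

Let $\lambda=a_1-a_0$. The trapezoid rule for the quadratic $G''$, with its exact error term, gives
$$G''(a_0)+G''(a_1)=\frac2\lambda\,G'(a_1)+4K\lambda^2 .$$
Since $G'(a_1)=J'(a_1)$ and $J$ is quadratic, it follows that
$$0\le G''(a_0)+(G-J)''(a_1)=\frac2{\lambda^2}\big(J(a_1)-J(a_0)\big)+4K\lambda^2 .$$
But $\psi=l_{a_1}-l_{a_0}$ is affine and non-negative on $P$, and $\Lambda(\psi)=0$. Hence $J(a_1)-J(a_0)=\int_{P\setminus P_0}A\psi\le0$. Since $K<0$, this is a contradiction. ∎

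## Appendix B: Convex Fitting – Proof of Lemma 3

By the sign condition on $M$, no member of $\mathcal G$ that differs from $g$ on $[0,L]$ lies pointwise between $g$ and $f$ there. Any function lying between them automatically satisfies the constraint on the value at $0$. If $g$ never equalled $f$, a small vertical shift of $g$ would lie between them. So $g$ equals $f$ somewhere.

Suppose that the slope of $g$ exceeds $\beta$ exactly on $(t_0,L]$, where $t_0<L$. Let $t_1$ be the first point of $[t_0,L]$ at which $g\ge f$, or $L$ if there is none. Let $l$ be the line of slope $\beta$ through $(t_1,g(t_1))$. Define $\tilde g=\max\{g,l\}$ on $[0,t_1]$ and $\tilde g=l$ afterwards.

This function is convex and differs from $g$. On $(t_1,L]$ we have $f\le l\le g$. On $[0,t_1]$ we have $l\le g$ if $t_1=t_0$, and $l\le f$ otherwise. So $\tilde g$ lies between $g$ and $f$, a contradiction. Reflecting the interval gives the lower bound $\alpha$. This proves (a).

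By (a), all constraints in $\mathcal G$ other than convexity are slack on $[0,L]$. For any convex Lipschitz $\tilde g$ and small $\epsilon>0$, the restriction of $g+\epsilon(\tilde g-g)$ to $[0,L]$ therefore extends to a member of $\mathcal G$. This gives the inequality in (b). Taking $\tilde g-g=(\epsilon-s)_+$ and $\tilde g-g=(s-L+\epsilon)_+$ gives the two endpoint inequalities.

In the affine case, the shift argument is unchanged. If the slope of $g$ were outside $[\alpha,\beta]$, rotating $g$ about a point where it equals $f$ would give an affine function between them. This proves (a), and shows that $M$ is orthogonal to affine functions.

If $f$ is concave, then either $M\equiv0$, or $M$ is positive on an interval and non-positive elsewhere. From any convex function, subtract its chord over that interval. The product of the difference with $M$ is non-positive, and (b) follows. ∎

## Appendix C: Spreading Within a Slice – Proof of Lemma 4

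Write $y'\preceq y$ if, for every $j$, the sum of the $j$ largest coordinates of $y'$ is at most that of $y$. Let $\mathcal U_k(\rho,s)$ be the uniform distribution on $\{y\in[\rho,\lambda]^k:|y|=s\}$, when this set is nonempty.

We claim that if $\rho\le\rho'$ and $s\ge s'$, then $U\sim\mathcal U_k(\rho,s)$ and $U'\sim\mathcal U_k(\rho',s')$ can be coupled so that $U'\preceq U$. We argue by induction on $k$. The claim is clear when $k=1$, or when either set is a single point.

Efron's theorem [Ef65] states that independent log-concave variables, conditioned on their sum, are stochastically increasing in that sum. By Strassen's theorem [St65], this order can be realized by a coordinatewise coupling. So we may assume that $s=s'$.

Then $\mathcal U_k(\rho',s)$ is $\mathcal U_k(\rho,s)$ conditioned on its minimum being at least $\rho'$. Hence the minima $m$ of $U$ and $m'$ of $U'$ can be coupled so that $m\le m'$. Given the minima, the remaining coordinates have laws $\mathcal U_{k-1}(m,s-m)$ and $\mathcal U_{k-1}(m',s-m')$, and the induction hypothesis couples them. This proves the claim.

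The last step also shows that, for $m\le m'$, the vector conditioned on minimum $m$ can be coupled to majorize the vector conditioned on minimum $m'$. The second vector is then a convex combination of permutations of the first, so a symmetric convex function is no larger at it. ∎
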